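\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem*}{Problem}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pos}{\mathrm{pos}}

\title{A Square-Root Barrier for Last Switch Dependent Bandits\\ with Non-Monotone Payoff Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foussoul et al.\ study the planning of \emph{last switch dependent} (LSD) bandits with $n$ arms and $k$ plays per round. For monotone payoffs they obtain the approximation ratio $1-\Theta(1/\sqrt k)$, up to an additive loss, and they conjecture that no constant ratio is possible without monotonicity. We determine the approximability of the non-monotone problem over a given horizon, up to a factor $\log^2 k$ in the loss. Our main result is that the ratio $1-c/(\sqrt k\log^2k)$ is NP-hard to achieve, even when an additive loss of $n^{1-\eta}$ is allowed. A simple rounding algorithm attains $1-\sqrt{2/(\pi k)}$ with no additive loss, so the lower bound is nearly tight and the conjecture is false. The problem is also APX-hard for every fixed $k$. Finally, the allowance $n^{1-\eta}$ is essentially the largest possible: with an additive loss of $\mathcal O(n)$, discrepancy rounding achieves the ratio $1-\mathcal O(k^{-2/3}\log k)$.
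\end{abstract}

\section{Introduction}

In many applications of multi-armed bandits, the value of an action depends on how it was used in the recent past. \emph{Recharging bandits} \cite{KI18} model actions that recover while they are left alone. The \emph{last switch dependent} bandits of Laforgue, Clerici, Cesa-Bianchi, and Gilad-Bachrach \cite{LCCG22} add two further effects. One is \emph{satiation}, where an action degrades under uninterrupted use. The other is \emph{seasonality}, where an action is valuable only after particular delays. In these models even \emph{planning}, that is, optimizing when all payoffs are known, is computationally hard.

\paragraph{Dropping monotonicity.}
Foussoul, Goyal, Papadigenopoulos, and Zeevi \cite{FGPZ23} exclude seasonality by assuming that the payoffs are monotone. Their planning algorithm collects
\begin{equation}\label{eq:source}
(1-\epsilon)\,\gamma_k\cdot\opt(T)-\mathcal O(n+k\tau^{\max}),
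\qquad \gamma_k=1-\frac{k^k}{e^kk!}\approx 1-\frac1{\sqrt{2\pi k}},
\end{equation}
where $\tau^{\max}$ is the state at which the payoffs saturate. They conjecture that no polynomial-time constant approximation exists without monotonicity, and they ask for inapproximability results in that setting. We study the following problem.

\begin{problem*}[Last Switch Dependent Bandits ($k$-LSD)]
The state of an arm counts the rounds for which it has been idle (positive states) or continuously played (negative states). Its payoff is a function of its state, non-decreasing on the negative states and arbitrary on the positive ones. Given a horizon $T$, choose at most $k$ arms in every round so as to maximize the total payoff.
\end{problem*}

For $k=1$, this is the payoff model of \cite{LCCG22}.

\paragraph{Summary of contributions.}
One may try to strengthen \eqref{eq:source} by dropping monotonicity, by removing the additive loss, or by improving the exponent in $1/\sqrt k$. We show that the first improvement can be combined with either of the other two, and that all three together are impossible unless $\mathrm P=\mathrm{NP}$.

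\begin{center}
\begin{tabular}{llll}
Ratio for $k$-LSD & Additive loss & Status & \\ \hline
$2\gamma_k-1\ \ge\ 1-\sqrt{2/(\pi k)}$ & none & polynomial time & Theorem~\ref{thm:alg}\\
$1-c_\eta/(\sqrt k\log^2k)$ & $n^{1-\eta}$ & NP-hard & Theorem~\ref{thm:main}\\
$1-c/k$, for every fixed $k\ge1$ & none & NP-hard & Theorem~\ref{thm:apx}\\
$1-\mathcal O(k^{-2/3}\log k)$ & $\mathcal O(n)$ & polynomial time & Theorem~\ref{thm:additive}
\end{tabular}
\end{center}

The second line is our main result. In it, $k$ is part of the input. To our knowledge, earlier hardness results for LSD bandits concern only exact planning. Related work and the origins of our tools are discussed in Appendix~\ref{apx:related}.

\subsection{Technical Challenges and Roadmap}

The loss of $1/\sqrt k$ in \eqref{eq:source}, and in the algorithm of Section~\ref{sec:alg}, has a simple cause. Arms that are scheduled independently produce a load that fluctuates by $\sqrt k$. A lower bound must show that no efficient coordination removes these fluctuations.

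\paragraph{Forcing arms to commit.}
An arm forgets its past at every switch, so it can change its plan at the cost of a single play. This lets a planner simulate fractional solutions by time-sharing. In Section~\ref{sec:hard} we prevent this by offering an arm a large payoff for staying idle during almost the entire horizon. The offer cannot be taken in part, so the arm becomes a Boolean variable.

\paragraph{Locking arms to lanes.}
Payoffs depend only on differences between times, so any pattern of plays can be shifted. We make all rounds expensive, except those on certain arithmetic progressions, which we call \emph{lanes}. An arm profits only by running along a lane whose difference is one of its \emph{keys}. The lanes must be dense, since expensive rounds dilute the hardness, and their union must contain no other long progression with a key as its difference. A divisibility argument gives both properties at a cost of $\log^2k$.

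\paragraph{Many constraints from few keys.}
To create fluctuations of order $\sqrt k$, every variable has to appear in many constraints, while our arms have only seven keys. We generate new constraints by opening and closing more attractive lanes, which draw a chosen set of arms away from a shared lane.

\paragraph{Passing the barrier.}
An additive loss of $\mathcal O(n)$ lets the planner ignore one payoff per arm, and hence the offer above. In Section~\ref{sec:additive} we show that the barrier then disappears on all instances. We redraw the phase of each arm from time to time, and we correlate the draws by vector balancing.

Proofs are given in Appendices~\ref{apx:alg}--\ref{apx:additive}.

\section{Problem Definition and Notation}\label{sec:prelim}

There are $n$ arms and $T$ rounds, and at most $k<n$ arms are played in each round. Every arm starts in state $1$. From a state $\tau>0$ it moves to $-1$ if it is played, and to $\tau+1$ otherwise. From a state $\tau<0$ it moves to $\tau-1$ if it is played, and to $1$ otherwise. Playing arm $i$ in state $\tau$ yields $p_i(\tau)\in[0,1]$. We write $\opt=\opt(T)$ for the largest total payoff.

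\paragraph{Payoff functions.}
We assume only that $p_i(-1)\ge p_i(-2)\ge\cdots$. The functions are given as explicit tables and are constant from some state $\tau^{\max}\le T$ on. (States above $T$ never occur.) The horizon is known, and running times may be polynomial in $T$.

\paragraph{Play sets and gaps.}
A schedule assigns to each arm $i$ a \emph{play set} $S_i\subseteq[T]$, whose payoff we denote by $v_i(S_i)$. A \emph{run} is a maximal interval of a play set. The \emph{gap} of a play is its distance from the previous play of the same arm, where the first play is measured from round $-1$. A play with gap $g\ge2$ is made in state $g-1$, and a play with gap $1$ is made in a negative state. Hence every function of the gap defines a valid arm. Our hard instances use only such arms.

\begin{lemma}[Deletion]\label{lem:delete}
For $t\in S$, let the \emph{weight} $w_i(S,t)$ be the payoff of the play at $t$ plus that of the next play in $S$, if there is one. Then, for every $S'\subseteq S$,
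\[
v_i(S')\ge v_i(S)-\sum_{t\in S\setminus S'}w_i(S,t).
\]
\end{lemma}

\paragraph{Recurrent intervals.}
Following \cite{FGPZ23}, the \emph{recurrent interval} $(u,r)$, for $u,r\ge1$, consists of $u-1$ idle rounds, then $r$ plays, then one idle round. It has length $u+r$, leads from state $1$ back to state $1$, and pays $q_i(u,r)=p_i(u)+\sum_{j=1}^{r-1}p_i(-j)$.

\section{Constant Approximation without Monotonicity}\label{sec:alg}

We first give the guarantee that our lower bound will match. Consider the relaxation
\begin{equation}\label{lp:time}\tag{\textbf{LP}}
\max_{\mathbf y\ge0}\ \sum_{i}\sum_{S\subseteq[T]}v_i(S)\,y_{i,S}
\quad\text{s.t.}\quad
\sum_Sy_{i,S}=1\ \ \forall i,\qquad
\sum_i\sum_{S\ni t}y_{i,S}\le k\ \ \forall t.
\end{equation}
Its value $\lp^*$ is at least $\opt$.

\begin{lemma}\label{lem:solve}
An optimal solution of \eqref{lp:time} with polynomial support can be found in polynomial time.
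\end{lemma}

The algorithm draws $S_i$ from the distribution $y_{i,\cdot}$, independently for each arm. In every round it keeps the $k$ plays of largest weight and deletes the others. The analysis uses the unweighted case of the correlation gap.

\begin{lemma}[\cite{Yan11}]\label{lem:yan}
If $X$ is a sum of independent Bernoulli variables and $\E X\le k$, then $\E\min\{X,k\}\ge\gamma_k\,\E X$.
\end{lemma}

\begin{theorem}\label{thm:alg}
On every instance of $k$-LSD, the algorithm collects at least $(2\gamma_k-1)\opt$ in expectation. Here $2\gamma_k-1\ge\max\{1-2/e,\ 1-\sqrt{2/(\pi k)}\}$.
\end{theorem}

\begin{remark}\label{rem:arbitrary}
The conjecture also fails if the assumption on the negative states is dropped. For arbitrary payoff functions, a variant of the algorithm has ratio at least $1/8$ for every $k$, and $1-\mathcal O(\sqrt{\log k/k})$ for large $k$.
\end{remark}

\section{Design and Analysis of the Lower Bound}\label{sec:hard}

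\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is a constant $c_\eta>0$ with the following property. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm collects
\[
\left(1-\frac{c_\eta}{\sqrt k\,\log^2k}\right)\opt-n^{1-\eta}
\]
on every instance of $k$-LSD, where $k\ge2$ is part of the input. Unless $\mathrm{RP}=\mathrm{NP}$, no randomized polynomial-time algorithm does so in expectation. Both statements hold for payoffs that depend only on the gap.
\end{theorem}

We reduce from bounded three-dimensional matching. An instance consists of disjoint sets $X_1,X_2,X_3$ of size $m$ and a set $E\subseteq X_1\times X_2\times X_3$ of triples, with every element in at most three triples. Let $\nu$ be the largest number of pairwise disjoint triples.

\begin{theorem}[Petrank \cite{Pet94}]\label{thm:petrank}
For some constant $\delta>0$, it is NP-hard to distinguish $\nu=m$ from $\nu\le(1-\delta)m$.
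\end{theorem}

In this section we allow payoffs larger than $1$, and we normalize them at the end.

\subsection{Capacities and Prices}

Suppose that we are given some \emph{main arms} and \emph{capacities} $\kappa_t\in\{0,\dots,k\}$, where $\kappa_t=k$ for all $t\le T/2$. We complete the instance with two kinds of arms. There are $k$ \emph{filler arms}, which always pay $1$. For each round $t$ there are $k-\kappa_t$ \emph{toll arms}, which pay $2$ at gap $t+1$ and nothing at other gaps. Put $V_0=\sum_t(2k-\kappa_t)$.

Given \emph{prices} $\lambda_1,\dots,\lambda_T$, the \emph{surplus} of a play is its payoff minus the price of its round. The surplus of a set of plays is the sum of their surpluses.

\begin{lemma}\label{lem:prices}
\begin{enumerate}
\item[(a)] A schedule of the main arms with at most $\kappa_t$ plays in each round $t$ extends to a feasible schedule whose payoff is $V_0$ plus the surplus of the main arms at unit prices.
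\item[(b)] For every feasible schedule and all prices $\lambda_t\in[1,2]$, the payoff is at most $V_0+\sum_t\kappa_t(\lambda_t-1)$ plus the surplus of the main arms.
\end{enumerate}
\end{lemma}

In part (b), the prices may be chosen after the schedule is fixed.

\subsection{Keys and Lanes}

Fix an integer $B\ge1$ and put $W=98B$. Let $\ell$ be the least integer with $\ell\ge14$ and $2^{\ell/2}\ge2\ell W$, so that $\ell=\mathcal O(\log 2B)$. Put $D=4\ell W$.

\begin{definition}[Keys and Lanes]
For $\sigma\in\{0,\dots,6\}$ and $b\in\{0,\dots,B-1\}$, the integer
\[
d(\sigma,b)=D+14B\sigma+7b+\sigma
\]
is a \emph{key} of \emph{type} $\sigma$. The \emph{lane} of a key $d$ is the set $\{jd:\ell\le j\le2\ell\}$.
\end{definition}

All keys lie in $[D,D+W)$. Keys of different types differ by more than $7B$, and two keys are congruent modulo $7$ exactly when they have the same type. The lane point $jd$ lies in $[jD,(j+1)D)$, which we call the $j$-th \emph{window}. In particular, the lanes are pairwise disjoint.

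\begin{lemma}[Rigidity]\label{lem:rigid}
Let $d$ be a key.
\begin{enumerate}
\item[(a)] If $t$ and $t+d$ both lie on lanes, then they lie in consecutive windows, and the keys of both lanes have the same type as $d$.
\item[(b)] If $t,t+d,\dots,t+hd$ all lie on lanes and $h\ge\ell/2$, then they all lie on the lane of $d$.
\end{enumerate}
\end{lemma}

\subsection{Description of the Reduction}

The factor $\sqrt k$ comes from the following standard consequence of the fourth moment method.

\begin{lemma}\label{lem:family}
For $k\ge2$, one can construct in polynomial time a list $\mathcal R$ of $J$ subsets of $[k]$, with $k^4\le J\le16k^4$, such that every $a\in[k]$ lies in exactly $J/2$ of them and
\[
\sum_{R\in\mathcal R}\Big|\sum_{a\in R}y_a\Big|\ \ge\ \frac{J}{4\sqrt k}\sum_{a\in[k]}|y_a|
\qquad\text{for all }y\in\mathbb R^k.
\]
\end{lemma}

Let $k\ge2$, assume that $k^2$ divides $m$, and put $B=m/k$. Arrange each set $X_s$ into $m/k^2$ grids of size $k\times k$. Then $X_s$ has $B$ rows and $B$ columns in total, and we number both from $0$ to $B-1$. The \emph{position} of a column is its index in $[k]$ within its own grid. We write $\pos(x)$ for the position of the column of $x$. Every row contains exactly one element of each position.

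\paragraph{Rounds.}
Let $T=6\ell D(3J+1)$. The first half of the horizon is the \emph{warm-up}. The second half is cut into $3J+1$ \emph{blocks} of length $3\ell D$: one for each pair $(s,R)\in[3]\times\mathcal R$, followed by a final block. In a block with rounds $o+1,\dots,o+3\ell D$, lanes and windows are shifted by $o$. The following rounds are \emph{open}:
\begin{itemize}
\item the warm-up and the last $D$ rounds of the final block, with capacity $k$;
\item in block $(s,R)$, the lane of $d(s,b)$ for every row $b$ of $X_s$, with capacity $|R|$ (the \emph{row lanes});
\item in block $(s,R)$, the lane of $d(s+3,b)$ for every column $b$ of $X_s$ whose position is not in $R$, with capacity $k$ (the \emph{column lanes}).
\end{itemize}
All other rounds are \emph{closed} and have capacity $0$.

\paragraph{Main arms.}
Put
\[
\theta=\frac1{5\ell},\qquad
\omega=7\theta\cdot\frac{T}{2D}=\frac{21}5(3J+1),\qquad
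U=\omega+\frac{3J}4.
\]
Assign to each triple $e=(e_1,e_2,e_3)$ a round $t_e$ among the last $D$ rounds, with at most $k$ triples per round. This is possible because $|E|\le3m\le kD$. There is one main arm for each triple $e$, and it pays as follows.
\begin{center}
\begin{tabular}{ll}
Gap & Payoff\\ \hline
$d(0,0)=D$ & $1+7\theta$\\
$d(s,\text{row of }e_s)$, for $s\in[3]$ & $1+6\theta$\\
$d(s+3,\text{column of }e_s)$, for $s\in[3]$ & $1+7\theta$\\
$t_e+1$ & $U+1$ (the \emph{waiting payoff})\\
any other gap & $0$
\end{tabular}
\end{center}
Thus each main arm has exactly one key of each type. Filler and toll arms are added as above.

\subsection{Analysis of the Reduction}

At unit prices, an arm earns surplus $6\theta\ell-1=1/5$ by running along the lane of its row, and $2/5$ along the lane of its column. In block $(s,R)$ it therefore uses the row lane only when its column lane is closed, that is, when $\pos(e_s)\in R$. The next lemma shows that no other behavior does better, even if some row lanes become more expensive.

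\begin{lemma}\label{lem:arm}
Mark an arbitrary set of row lanes in each block. Let the price be $2$ on closed rounds, $1+\frac1{5(\ell+1)}$ on marked lanes, and $1$ on all other open rounds. Consider any play set of a main arm $e$.
\begin{enumerate}
\item[(a)] If it collects the waiting payoff, then its surplus is at most $U$.
\item[(b)] Otherwise, its surplus is at most $\omega$ in the warm-up and at most $0$ in the final block. In block $(s,R)$ it is at most $2/5$. This bound drops to $1/5$ if $\pos(e_s)\in R$, and to $0$ if in addition the lane of the row of $e_s$ is marked.
\end{enumerate}
\end{lemma}

The arms that do not wait form a set of triples. We mark the row lanes on which these arms would exceed the capacity, and we obtain the following bounds.

\begin{lemma}\label{lem:gap}
Let $V=V_0+|E|\,U+\frac3{20}Jm$. Then
\[
\opt\le V-\frac{J(m-\nu)}{40\sqrt k}.
\]
Moreover, if $\nu=m$, then $\opt\ge V-2m$.
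\end{lemma}

Since $V=\mathcal O(J\ell^2m)$, the two cases of Theorem~\ref{thm:petrank} are separated by a relative gap of order $1/(\ell^2\sqrt k)$. Theorem~\ref{thm:main} follows by taking $k$ to be a small power of $m$ (see Appendix~\ref{apx:hard}).

For fixed $k$ this gap vanishes as $m$ grows. A shorter reduction, also based on Lemma~\ref{lem:prices}, covers that case.

\begin{theorem}\label{thm:apx}
There is a constant $c>0$ such that, for every fixed $k\ge1$, it is NP-hard to approximate $k$-LSD within the ratio $1-c/k$.
\end{theorem}

\section{Passing the Barrier with a Linear Additive Loss}\label{sec:additive}

We now show that the term $n^{1-\eta}$ in Theorem~\ref{thm:main} cannot be replaced by $\mathcal O(n)$. For large $k$, the result also improves the ratio in \eqref{eq:source}.

\begin{theorem}\label{thm:additive}
There is a randomized polynomial-time algorithm that, on every instance of $k$-LSD with $k\ge2$, collects in expectation at least
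\[
\left(1-\mathcal O\big(k^{-2/3}\log k\big)\right)\opt-\mathcal O(n).
\]
\end{theorem}

We use the relaxation of \cite{FGPZ23}, with runs of length at most $H\ge2$ and with a budget $b\in(0,k]$. Its variables are indexed by $i\in[n]$, $u\in[\tau^{\max}]$ and $r\in[H]$:
\[
\Lambda(b)=\max_{\mathbf x\ge0}\Big\{\sum_{i,u,r}q_i(u,r)\,x_{i,u,r}\ :\
\sum_{i,u,r}r\,x_{i,u,r}\le b,\quad \sum_{u,r}(u+r)\,x_{i,u,r}\le1\ \ \forall i\Big\}.
\]
Call an arm \emph{regular} if it has exactly one positive variable and its own constraint is tight.

\begin{lemma}\label{lem:stationary}
We have $T\Lambda(b)\ge\frac bk(1-\frac2H)\opt-k$. In an extreme point solution, all arms with a positive variable are regular, with at most one exception.
\end{lemma}

Suppose that arm $i$ is assigned a recurrent interval $(u_i,r_i)$ of length $P_i=u_i+r_i$. Repeating the interval gives a periodic pattern with $P_i$ shifts, or \emph{phases}. We cut the horizon of the arm into \emph{epochs} of length $HP_i$, of which the last may be shorter. In each epoch we plan to follow the pattern with a separately chosen phase.

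\begin{lemma}[Balanced Phases]\label{lem:phases}
Consider a set of arms with $r_i\le H$ and $\sum_ir_i/P_i\le b$. In polynomial time one can draw phases for all their epochs, each with a uniform marginal, such that the number $Y_t$ of plays planned in round $t$ satisfies
\[
\Pr[Y_t\ge b+y]\le\exp\Big(-\frac{y^2}{C_0H\log^2H}\Big)
\qquad\text{for all }t\in[T],\ y\ge0,
\]
where $C_0$ is an absolute constant.
\end{lemma}

Changing phases costs an $\mathcal O(1/H)$ fraction of the payoff. Reserving room for the fluctuations costs a fraction of about $\sqrt H/k$. The two terms balance at $H\approx k^{2/3}$.

\section*{Conclusion and Further Directions}

Without monotonicity, the smallest relative loss achievable in polynomial time over a given horizon is $1/\sqrt k$, up to a factor $\log^2k$. A linear additive allowance lowers it to $\mathcal O(k^{-2/3}\log k)$. We leave three questions open. (a) Is any logarithmic factor needed in Theorem~\ref{thm:main}? (b) If $k$ is fixed and the running time may depend arbitrarily on it, our bounds on the loss are only $\Omega(1/k)$ and $\mathcal O(1/\sqrt k)$. What is the right order? (c) Our reductions use seasonality in an essential way and give no lower bound for monotone payoffs. What is the best ratio for those when no additive loss is allowed?

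\appendix

\section{Background and Related Work}\label{apx:related}

Kleinberg and Immorlica \cite{KI18} give an approximation scheme for concave recharging payoffs. For general monotone recharging payoffs, long-run ratios of $1-\mathcal O(1/\sqrt k)$ are due to Simchi-Levi et al.\ \cite{SZZ21} and to Papadigenopoulos et al.\ \cite{PCS22}, whose ratio $\gamma_k$ is extended to monotone LSD bandits in \cite{FGPZ23}.

Laforgue et al.\ \cite{LCCG22}, building on \cite{BSSS19}, show that exact planning of LSD bandits is hard. More recently, exact planning of recharging bandits was shown to be NP-hard \cite{KM26}, and the underlying dense pinwheel problem was shown to be strongly NP-complete \cite{KLS26}. These results concern exact optimization or exact feasibility. Guha et al.\ \cite{GMS10} prove a polynomial inapproximability factor for a different non-monotone model, with Markovian arms. By Theorem~\ref{thm:alg}, this does not carry over to LSD bandits.

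Several of our ingredients come from earlier work. Treating a play as an unpaid calibration is an idea of \cite{LCCG22}. The use of the correlation gap follows \cite{PCS22,FGPZ23}, and the extreme point argument is from \cite{PCS22}. Amplifying a constant gap to a square-root discrepancy is the approach of Charikar et al.\ \cite{CNN11}, and we carry it out with the fourth moment method \cite{Ber97}. The lanes are in the spirit of the Ruzsa--Szemer\'edi construction \cite{RS78}, with divisibility in place of progression-free sets. Rounding by repeated halving is as in \cite{LSV86}, and the rule in Remark~\ref{rem:arbitrary} is the standard one for packing intervals.

\section{Constant Approximation: Omitted Proofs}\label{apx:alg}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
Consider a play of $S'$ whose predecessor in $S$, if there is one, also lies in $S'$. If its state under $S$ is positive, then it has the same state under $S'$. If its state under $S$ is $-j$, then its state under $S'$ is $-j'$ for some $1\le j'\le j$. In both cases its payoff does not decrease. The payoff of every other play of $S$ is counted in the weight of a deleted play.
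\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
For each arm, form an acyclic graph on the nodes $1,\dots,T+2$ and a sink. Node $t$ stands for being in state $1$ at round $t$. Whenever $t+u+r-2\le T$, add an arc from $t$ to $t+u+r$ of value $q_i(u,r)$, which uses the rounds $t+u-1,\dots,t+u+r-2$. Join every node to the sink by an arc of value $0$. The paths from node $1$ to the sink correspond to the play sets, with the same values. So \eqref{lp:time} is equivalent to a program of polynomial size over unit flows, and a path decomposition gives $\mathbf y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For $\xi\ge0$, let $X_{t,\xi}$ be the number of arms with $t\in S_i$ and $w_i(S_i,t)>\xi$. It is a sum of independent Bernoulli variables with mean at most $k$. The total weight in round $t$ is $\int_0^\infty X_{t,\xi}\,d\xi$, and the kept weight is $\int_0^\infty\min\{X_{t,\xi},k\}\,d\xi$. By Lemma~\ref{lem:yan}, the expected deleted weight is at most $1-\gamma_k$ times the expected total weight.

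Every payoff is counted in at most two weights, so the expected total weight over all rounds is at most $2\lp^*$. By Lemma~\ref{lem:delete}, the expected payoff is at least $\lp^*-2(1-\gamma_k)\lp^*$. Finally, $1-\gamma_k$ is decreasing in $k$, and it is at most $1/\sqrt{2\pi k}$ by Stirling's formula.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:arbitrary}]
Retain each sampled set $S_i$ independently with probability $\beta$. Then delete every run whose first round lies in at least $k$ other retained sets. Among the surviving runs that contain a given round, consider one that starts last. All the others contain its first round, so there are at most $k-1$ of them. Hence the schedule is feasible.

A run keeps its payoff if it survives and the previous run of the same arm, if any, also survives. Given $S_i$, each run of a retained arm is deleted with probability at most $\beta$ by Markov's inequality, and at most $e^{-(1-\beta)^2k/2}$ by Chernoff's bound. If $\varepsilon$ is either of these bounds, the ratio is at least $\beta(1-2\varepsilon)$. Take $\beta=1/4$ in the first case and $\beta=1-\sqrt{2\ln k/k}$ in the second.
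\end{proof}

\section{The Lower Bound: Omitted Proofs}\label{apx:hard}

\begin{proof}[Proof of Lemma~\ref{lem:prices}]
(a) Play each toll arm once, in its own round, and use fillers for the remaining places. If $n_t$ main arms are played in round $t$, then the other arms earn $2(k-\kappa_t)+(\kappa_t-n_t)$ in that round. Sum over $t$.

(b) The payoff is at most $k\sum_t\lambda_t$ plus the surplus of all arms. A filler has surplus at most $0$. A toll arm of round $t$ exists only if $t>T/2$, and the gaps of an arm sum to at most $T+1$, so it is paid at most once. If it is paid at its first play, then that play is in round $t$. If it is paid at a later play, then it is charged at least $2$. In all cases its surplus is at most $2-\lambda_t$. It remains to note that
\[
k\lambda_t+(k-\kappa_t)(2-\lambda_t)=(2k-\kappa_t)+\kappa_t(\lambda_t-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
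(a) Let $t=jd'$, where $d'$ is a key and $\ell\le j\le2\ell$. Then
\[
(j+1)D\le t+d<(j+1)D+(2\ell+1)W<(j+2)D,
\]
so $t+d=(j+1)d''$ for a key $d''$. This gives $d-d''=j(d''-d')$, and hence $|d''-d'|<W/\ell\le7B$. Therefore $d'$ and $d''$ have the same type. It follows that $7$ divides $d''-d'$, and so it divides $d-d''$. Thus $d$ has that type as well.

(b) By part (a), the points have the form $jd_j$ for keys $d_j$ and for $h+1$ consecutive values of $j$. The integer $\Delta=j(d_j-d)$ is the same for all these $j$, and $|\Delta|<2\ell W$. It is divisible by $h+1$ consecutive integers, and hence by $\operatorname{lcm}(1,\dots,h)$. For $h\ge7$ this least common multiple is at least $2^h$ \cite{Nai82}. Since $2^h\ge2^{\ell/2}\ge2\ell W$, we get $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Take a field $\mathbb F$ of characteristic $2$ with $k\le|\mathbb F|<2k$. Identify $[k]$ with a subset of $\mathbb F$, and fix a set $F_0$ containing half of the elements of $\mathbb F$. For each polynomial $f$ of degree at most $3$ over $\mathbb F$, put $R=\{a\in[k]:f(a)\in F_0\}$ on the list. For a uniformly random member of the list, the events $a\in R$ are four-wise independent and have probability $1/2$.

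Let $Z=\sum_{a\in R}y_a$, with mean $\mu$ and variance $v=\|y\|_2^2/4$. Its third central moment is $0$ and its fourth is at most $3v^2$. Hence
\[
\E Z^4\le\mu^4+6\mu^2v+3v^2\le3(\E Z^2)^2.
\]
H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{v/3}\ge\|y\|_1/(4\sqrt k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arm}]
(a) The gap $t_e+1$ is at least $T-D+2$, so all other gaps are smaller than $D$ and pay nothing. The surplus is at most $(U+1)-1$.

(b) Now a play is paid exactly when its gap is a key of the arm, and it then pays at most $1+7\theta$. So a play in an open round has surplus at most $7\theta$, and a play in a closed round has surplus at most $7\theta-1\le-1/2$. Every key is at least $D$, and $D$ divides $T/2$. The warm-up therefore contains at most $T/(2D)$ paid plays, which gives the bound $\omega$.

Fix a block with rounds $o+1,\dots,o+3\ell D$. Split the plays of the arm in this block into \emph{chains}, which are maximal sequences of successive plays whose differences are keys of the arm. A chain has at most one play in any $D$ consecutive rounds. So it has at most $\ell+1$ plays in open rounds, and these contribute at most $7\theta(\ell+1)\le3/2$. Consider a chain with positive surplus. It contains a play in an open round, and we claim that it has the following three properties.

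\emph{Its first play is unpaid.} Otherwise, by maximality, the previous play lies before the block. Keys are smaller than $2D$, so the first three plays of the chain come before round $o+6D$. All rounds of the block before $o+\ell D$ are closed. The chain thus has three plays in closed rounds, and its surplus is at most $3/2-3/2=0$.

\emph{All its plays are in open rounds.} If the first play is in a closed round, it contributes $-2$. If the first play is in an open round and a later one is not, the two contribute at most $-3/2$. In both cases the surplus is at most $0$.

\emph{It lies on the lane of a key of the arm and has more than $\ell/2$ steps.} With $h$ steps, its surplus is at most $7\theta h-1$, so $h>5\ell/7$. This is impossible in the final block, whose open rounds form an interval of length $D$. In any other block, Lemma~\ref{lem:rigid}(a) shows that successive steps use keys of the same type. The arm has only one key of each type, so all steps use the same key, and Lemma~\ref{lem:rigid}(b) applies.

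Each step of such a chain advances by one window, the lanes span $\ell+1$ windows, and different chains do not overlap in time. So at most one chain in the block has positive surplus. On a lane, the payoff of its key exceeds the price, and hence the whole lane is the best chain. Its surplus is $2/5$ on a column lane, $1/5$ on an unmarked row lane, and $0$ on a marked one. In block $(s,R)$, the only open lanes of keys of the arm are the lane of the row of $e_s$ and, if $\pos(e_s)\notin R$, the lane of its column.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
\emph{Lower bound.} Suppose that $A\subseteq E$ is a perfect matching. Each arm $e\notin A$ is played only in round $t_e$, which gives surplus $U$ at unit prices.

Assign the arms of $A$ to residues modulo $D$, at most $k$ to each residue. During the warm-up, play each of them in all rounds of its residue. This gives surplus at least $\omega-2$ per arm. In block $(s,R)$, an arm $e\in A$ runs along the lane of the row of $e_s$ if $\pos(e_s)\in R$, and along the lane of the column of $e_s$ otherwise. Every element lies in exactly one triple of $A$, so each row lane carries $|R|$ arms and each open column lane carries $k$ arms. All capacities are respected.

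For every $e$, the condition $\pos(e_s)\in R$ holds in exactly $3J/2$ of the blocks $(s,R)$. So an arm of $A$ has surplus at least
\[
\omega-2+\frac{3J}2\Big(\frac15+\frac25\Big)=U+\frac{3J}{20}-2.
\]
Lemma~\ref{lem:prices}(a) now gives $\opt\ge V-2m$.

\emph{Upper bound.} Fix a feasible schedule. Let $A$ be the set of main arms that do not collect the waiting payoff, and let $z_x$ be the number of triples of $A$ that contain the element $x$. For a row $b$ of $X_s$, let
\[
N_{s,R,b}=\sum_{x\text{ in row }b,\ \pos(x)\in R}z_x .
\]
Mark the lane of row $b$ in block $(s,R)$ if $N_{s,R,b}>|R|$. We apply Lemma~\ref{lem:prices}(b) with the prices and the surplus bounds of Lemma~\ref{lem:arm}.

Consider one row lane, together with the $N=N_{s,R,b}$ arms that it counts. If the lane is unmarked, these arms have surplus at most $N/5$ in the block. If it is marked, they have surplus at most $0$ in the block, and the lane adds $|R|/5$ to $\sum_t\kappa_t(\lambda_t-1)$. Only marked lanes add to this sum. In both cases the contribution is at most
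\[
\frac15\min\{N,|R|\}=\frac N{10}+\frac{|R|}{10}-\frac1{10}\big|N-|R|\big|.
\]
Charge the first term to the $N$ arms, $1/10$ to each. Including the warm-up and the blocks with $\pos(e_s)\notin R$, every arm of $A$ then accounts for at most $\omega+\frac{3J}2(\frac1{10}+\frac25)=U$. Every other main arm also accounts for at most $U$. The second terms sum to $3B\cdot\frac{Jk}2\cdot\frac1{10}=\frac3{20}Jm$. Hence the payoff is at most
\[
V-\frac1{10}\sum_{s,R,b}\big|N_{s,R,b}-|R|\big|
\ \le\ V-\frac J{40\sqrt k}\sum_x|z_x-1|,
\]
where we applied Lemma~\ref{lem:family} to the vector $(z_x-1)$ of each row.

Finally, $|A|=\sum_{x\in X_1}z_x\ge m-\sum_x(1-z_x)_+$, and removing at most $\sum_x(z_x-1)_+$ triples from $A$ leaves a matching. Therefore $\sum_x|z_x-1|\ge m-\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a matching instance whose size $m_0$ is sufficiently large, and put $k=\lfloor m_0^{\eta/10}\rfloor$. Add isolated triples on new elements until the size $m\le2m_0$ is a multiple of $k^2$. The two cases of Theorem~\ref{thm:petrank} become $\nu=m$ and $m-\nu\ge\delta m/2$. The construction has
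\[
\ell=\mathcal O(\eta^{-1}\log k),\qquad U=\Theta(J),\qquad kT,\ V,\ n=\mathcal O(J\ell^2m).
\]
In particular it has polynomial size, and $n\le m^{1+\eta/2}$.

Let $\zeta=\delta Jm/(160\sqrt k)$. Since $J\ge k^4$ and $k$ is large, $\zeta\ge2m$. By Lemma~\ref{lem:gap}, we have $V-\zeta\le\opt\le V$ in the first case and $\opt\le V-2\zeta$ in the second.

Run the assumed algorithm on the instance with all payoffs divided by $U+1$, so that they lie in $[0,1]$. In the original units, its loss against $\opt$ is at most
\[
\frac{c_\eta V}{\sqrt k\log^2k}+(U+1)\,n^{1-\eta}.
\]
The first term is at most $\zeta/4$ if $c_\eta$ is small enough. The second is $\mathcal O(Jm^{1-\eta/2})$, whereas $\zeta=\Omega(Jm^{1-\eta/20})$, so it is also at most $\zeta/4$. Thus the algorithm collects more than $V-2\zeta$ exactly in the first case.

If the guarantee holds only in expectation, apply Markov's inequality to the loss, which is non-negative. The algorithm then exceeds $V-2\zeta$ with probability at least $1/2$ in the first case, and it never does so in the second.
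\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
First let $k=1$. Say that two distinct elements of $X_2$ conflict if they occur in triples with a common element of $X_1$. Each element has at most six conflicts, so we can find a proper coloring $\chi:X_2\to\{0,\dots,6\}$. Put $M=7m$ and $T=10M-1$. Write $X_2=\{y_0,\dots,y_{m-1}\}$ and $X_3=\{z_0,\dots,z_{m-1}\}$, and define
\[
\pi(y_j)=2M+7j+\chi(y_j),\qquad \pi(z_j)=9M+7j.
\]
The rounds $t\le T/2$ and the rounds $\pi(z)-1$, for $z\in X_3$, have capacity $1$ and price $1$. All other rounds have capacity $0$ and price $2$.

There is one main arm for each $x\in X_1$. For every triple $(x,y,z)$, it pays $1$ at the \emph{short} gap $\pi(y)\in[2M,3M)$, and $2$ at the \emph{long} gap $\pi(z)-\pi(y)\in(6M,8M)$. It pays nothing at other gaps. Playing it in rounds $\pi(y)-1$ and $\pi(z)-1$ gives surplus $1$. So $\opt\ge V_0+\nu$ by Lemma~\ref{lem:prices}(a).

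Conversely, a play set has at most one long gap. That play has surplus at most $1$, all other plays have surplus at most $0$, and all surpluses are integers. Hence an arm with positive surplus has surplus exactly $1$ and no unpaid play, and its long gap ends in a round of price $1$. This round lies in the second half, so it is $\pi(z')-1$ for some $z'\in X_3$. Exactly one short gap precedes the long one: with none, the gaps up to that play sum to less than $8M$, and with two they sum to more than $T+1$. Thus
\[
\pi(y')+\pi(z)-\pi(y)=\pi(z'),
\]
where $(x,y,z)\in E$ and $y'$ occurs in a triple with $x$. Reducing modulo $7$ gives $\chi(y')=\chi(y)$, so $y'=y$ and $z'=z$. The arm is therefore played in rounds $\pi(y)-1$ and $\pi(z)-1$. Since $k=1$, the triples obtained from different arms are disjoint. Lemma~\ref{lem:prices}(b) gives $\opt=V_0+\nu$.

For general $k$, add $k-1$ arms that always pay $4$. Deleting a play of an old arm changes at most two payoffs, so it costs at most $4$. Hence some optimal schedule plays all the new arms in every round, and $\opt=4(k-1)T+V_0+\nu=\mathcal O(km)$. The two cases of Theorem~\ref{thm:petrank} differ by at least $\delta m$. Dividing all payoffs by $4$ completes the proof.
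\end{proof}

\section{Passing the Barrier: Omitted Proofs}\label{apx:additive}

\begin{proof}[Proof of Lemma~\ref{lem:stationary}]
In an optimal schedule, delete every $H$-th play of each arm, starting from a uniformly random offset. By Lemma~\ref{lem:delete}, some outcome retains a payoff of at least $(1-2/H)\opt$. All its runs are shorter than $H$. So the plays of each arm are covered by consecutive recurrent intervals with $r\le H$ and of total length at most $T+1$.

Replacing $u$ by $\min\{u,\tau^{\max}\}$ preserves the payoff of an interval and does not lengthen it. The numbers of intervals of each kind, divided by $T+1$, then form a feasible solution. Hence $(T+1)\Lambda(k)\ge(1-2/H)\opt$. The first claim follows from $\Lambda(k)\le k$ and $\Lambda(b)\ge\frac bk\Lambda(k)$.

At an extreme point, the number of positive variables is at most one more than the number of tight arm constraints. Every arm has at least as many positive variables as tight constraints of its own. An arm that has a positive variable and is not regular has strictly more. So there is at most one such arm.
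\end{proof}

The next proof uses the Gram--Schmidt walk.

\begin{theorem}[\cite{BDGL18}]\label{thm:gs}
Given vectors $a_1,\dots,a_N$ of Euclidean norm at most $1$, one can draw signs $\epsilon_j\in\{-1,1\}$ in polynomial time such that $\E\exp\langle\xi,\sum_j\epsilon_ja_j\rangle\le\exp(20\|\xi\|_2^2)$ for every vector $\xi$.
\end{theorem}

After multiplying all signs by one independent uniform sign, we may assume that each $\epsilon_j$ is unbiased.

\begin{proof}[Proof of Lemma~\ref{lem:phases}]
Let $L=1+\lfloor\log_2H\rfloor$. Index coordinates by the dyadic intervals of length at most $H$ that meet $[T]$. For a given epoch and phase, the planned plays form at most $H+1$ intervals of length at most $H$. Each of these is a disjoint union of at most $2L$ dyadic intervals. Let $a$ be the indicator vector of all the dyadic intervals used, so that $\|a\|_2^2\le4HL$. Let $c_t$ be the indicator vector of the $L$ dyadic intervals that contain $t$. Then $\langle c_t,a\rangle$ is $1$ if a play is planned at $t$, and $0$ otherwise.

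Choose $h$ with $n\le2^h<2n$, and draw $2^h$ independent uniform candidate phases for every epoch. We halve the number of candidates $h$ times. When each epoch has $2^j$ candidates left, let $Y_t^{(j)}=2^{-j}\sum_a\langle c_t,a\rangle$, where the sum is over all remaining candidates.

The variable $Y_t^{(h)}$ has mean $\mu\le b$. It is a sum of at most $n2^h$ independent terms in $[0,2^{-h}]$, so Hoeffding's lemma gives $\E\exp(\xi(Y_t^{(h)}-\mu))\le\exp(\xi^2/8)$ for all real $\xi$.

To pass from $2^j$ candidates to $2^{j-1}$, pair up the candidates within each epoch. Apply Theorem~\ref{thm:gs} to all the vectors $(a-a')/\sqrt{8HL}$ at once, one for each pair. Keep $a$ if the sign is $+1$, and keep $a'$ otherwise. Then
\[
Y_t^{(j-1)}-Y_t^{(j)}=2^{-j}\Big\langle c_t,\sum_{(a,a')}\epsilon_{a,a'}(a-a')\Big\rangle .
\]
Conditionally on the past, the moment generating function of this difference is at most $\exp(160\cdot4^{-j}HL^2\xi^2)$. Multiplying over $j$ shows that $Y_t=Y_t^{(0)}$ satisfies $\E\exp(\xi(Y_t-\mu))\le\exp(54HL^2\xi^2)$, which gives the tail bound.

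Each candidate survives each step with conditional probability $1/2$. Hence the final phase of every epoch is uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
We may assume that $k$ exceeds a large constant, since the claim is vacuous otherwise. For a large constant $C$, put
\[
H=\lceil k^{2/3}/\log k\rceil,\qquad
z=\lceil C\sqrt H\log^{3/2}k\rceil=\mathcal O(k^{1/3}\log k),\qquad
b=k-2-z.
\]
Compute an optimal extreme point for $\Lambda(b)$, and discard the arms with no positive variable. Each regular arm is assigned its unique interval. The exceptional arm, if there is one, is assigned an interval that maximizes $q_i(u,r)/(u+r)$. Write $q_i=q_i(u_i,r_i)$ and $\Lambda'=\sum_iq_i/P_i$. Then $\Lambda'\ge\Lambda(b)$, and the regular arms satisfy $\sum_ir_i/P_i\le b$.

Call a regular arm \emph{heavy} if $q_i>k^2\Lambda'$, and \emph{light} otherwise. The heavy arms satisfy $\sum_ir_i/P_i\le H/k^2\le1/k$. Draw the phases of the light arms by Lemma~\ref{lem:phases}, and draw all other phases independently and uniformly. Then delete
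\begin{enumerate}
\item[(i)] every play planned in the first round of its epoch;
\item[(ii)] all plays of heavy arms in rounds where at least two of them are planned;
\item[(iii)] all plays of light arms in rounds where more than $k-2$ of them are planned.
\end{enumerate}
At most $1+1+(k-2)$ plays remain in each round, so the schedule is feasible.

The \emph{nominal payoff} of a planned play is its payoff in the infinite periodic pattern. It is at most $\min\{1,q_i\}$. Since the phases are uniform, the nominal payoffs sum to $T\Lambda'$ in expectation. By (i), no run crosses the start of an epoch. So, as in Lemma~\ref{lem:delete}, a surviving play earns at least its nominal payoff whenever the previous planned play lies in the same epoch and survives. We bound the nominal payoff of all other plays.

The start of an epoch and rule (i) affect only the first two planned plays of that epoch. Arm $i$ has at most $T/(HP_i)+1$ epochs, so the total loss is at most $2T\Lambda'/H+2n$.

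Given the phases of a heavy arm, each of its plays is deleted by (ii) with probability at most $1/k$. The expected loss is at most $2T\Lambda'/k$.

Each deletion by (iii) loses at most $2k^2\Lambda'$. Put $s^2=C_0H\log^2H$, so that $s\le k$, and choose $C$ so that $e^{-z^2/s^2}\le k^{-5}$. By Lemma~\ref{lem:phases}, the expected number of these deletions in round $t$ is at most
\[
k\Pr[Y_t\ge b+z]+\sum_{j\ge1}\Pr[Y_t\ge b+z+j]
\le k^{-4}+k^{-5}\sum_{j\ge1}e^{-j^2/s^2}\le k^{-3}.
\]
The expected loss is again at most $2T\Lambda'/k$.

Altogether, the expected payoff is at least $(1-2/H-4/k)\,T\Lambda(b)-2n$. By Lemma~\ref{lem:stationary}, this is at least $(1-\mathcal O(1/H+z/k))\opt-3n$, and $1/H+z/k=\mathcal O(k^{-2/3}\log k)$.
\end{proof}

\end{document}
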